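# Lenstra's theorem and $L$-bit precision: Three integer variables are hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $L$-bit precision model of Orlin, Schulz and Sengupta, a number is given by an $L$-bit mantissa and an exponent written in binary. Several NP-hard problems become easy in this model. We ask whether integer programming in fixed dimension remains easy, and show that it does not. Deciding whether six linear inequalities in three variables have an integer solution is PP-hard, and hence NP-hard and coNP-hard, already with 1-bit precision. At this precision the threshold is sharp: integer programs in two variables can be solved in polynomial time. If the number of variables is not fixed, feasibility is PSPACE-hard.

We also recover an approximate form of Lenstra's theorem. In fixed dimension, and in time polynomial in the input size and $\log(1/\varepsilon)$, one can either establish infeasibility or find an integer solution for an $\varepsilon$-perturbation of the constraint matrix.

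*MSC:* primary 68Q17; 68Q25; 90C10; 90C60

*Keywords:* Computational complexity; Fixed dimension; Floating-point numbers; Integer programming; Sparse polynomials

## 1. Introduction

This paper starts from a theorem of Lenstra [11]. For every fixed $d$, one can decide in polynomial time whether a system $\mathbf{Ax}\le\mathbf b$ in $d$ variables has an integer solution, and find one if it does. The theorem refers to the standard encoding, in which every bit of every coefficient is written out.

Orlin, Schulz and Sengupta [15] proposed to measure running times against a floating-point encoding instead. A number has *$L$-bit precision* if it equals $\mu\cdot2^t$ for integers $|\mu|<2^L$ and $t\ge0$. The exponent $t$ is stored in binary. Thus, if $T$ bounds the exponents, a polynomial-time algorithm must be polynomial in $\log T$ rather than in $T$. The numbers with 1-bit precision are $0$ and $\pm2^t$.

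It is shown in [15] that the knapsack problem, makespan minimization on a fixed number of identical machines, and the 3-partition problem are solvable in polynomial time for fixed $L$. That paper also warns that an algorithm may cease to be polynomial under the shorter encoding, but it exhibits no problem that becomes hard. It uses Lenstra's algorithm twice, both times on programs with small coefficients. We ask the following question, which appears to be new:

> Does Lenstra's theorem itself hold in the $L$-bit precision model?

There are reasons to expect that it does. In fixed dimension, every subdeterminant is a sum of a bounded number of floating-point terms, and the sign of such a sum is easy to compute. Consequently, the linear programming relaxation remains easy. Moreover, if $L$ and the number of constraints are fixed as well, an instance is little more than a bounded number of exponents. Nevertheless, the answer is negative unless P = PP.

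Recall that a complete problem for the class PP is to decide whether a Boolean circuit has at least a given number of satisfying assignments. The class contains NP and coNP. By Toda's theorem, no PP-hard problem lies in the polynomial hierarchy unless the hierarchy collapses. We refer to [2] for these facts. All our reductions between decision problems are deterministic polynomial-time many-one reductions.

Under the standard encoding, hardness with a fixed number of integer variables is known for a quadratic equation [12] and for linear constraints with alternating quantifiers [13]. Our instances are linear and have no alternation. Among succinct encodings, bit-vector logic with shifts and bitwise operations is NEXP-complete [10], whereas integer programming with additional terms $2^x$ and $(x \bmod 2^y)$ is still in NP [4]. The latter result covers $L$-bit precision in the right-hand side, but not in the matrix.

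The closest earlier results concern arithmetic. Plaisted [16] proved hardness results for the constant coefficient of a quotient of sparse polynomials; see also [7]. Allender et al. [1] showed that computing a prescribed bit of an integer given by an arithmetic circuit is #P-hard. In these results, the number of terms or gates grows with the instance. An integer program of fixed size has no room for such growth, and the main step of this paper is to obtain hardness from the reciprocal of a single trinomial.

*Main results*

We determine the dimension at which Lenstra's theorem fails for 1-bit precision, and we describe what can be saved.

1. Given positive integers $a>b$ and $c$ in binary, it is PP-hard to decide whether
$$2^a x-2^b y-z=2^c,\qquad x-y=0,\qquad 0\le z-x\le 2^{a-1}\tag{1.1}$$
has an integer solution (Theorem 2.7). The real solutions of (1.1) form a line segment in $\mathbb R^3$. The proof also shows that computing a prescribed binary digit of $1/(2^a-2^b-1)$ is PP-hard (Corollary 2.8).

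2. Integer programs with two variables, any number of constraints, and data of 1-bit precision are solvable in polynomial time (Theorem 3.4). The solution is returned in a compact form. An extension to 2-bit precision would compute any prescribed bit of $3^k$, with $k$ in binary, in polynomial time (Observation 3.5). We leave that case open.

3. If the number of variables is part of the input, integer feasibility with 1-bit precision is PSPACE-hard and belongs to EXP (Theorem 4.3).

4. In any fixed dimension, one can decide whether there is a solution that itself has $K$-bit precision, in time polynomial in the input size and $K$ (Theorem 5.1). This yields the approximate form of Lenstra's theorem stated in the abstract (Corollary 5.2).

## 2. Three variables

In this section, we encode the number of solutions of a combinatorial problem first in a sum of binomial coefficients, then in a coefficient of a power series, and finally in system (1.1). We borrow three devices. These are the use of the parity of binomial coefficients to restrict digits [8], sets with distinct differences [5], and the substitution of a large power of two for an indeterminate [1].

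### 2.1. Set partitioning

We begin with the following counting problem:

> Given non-empty sets $S_1,\dots,S_m\subseteq\{1,\dots,n\}$, determine the number $Z$ of vectors $\xi\in\{0,1\}^n$ with $\sum_{k\in S_i}\xi_k=1$ for $i=1,\dots,m$.

The next fact is standard.

**Observation 2.1.** *Given a Boolean circuit, one can construct in polynomial time a system of this kind whose variables include the inputs of the circuit. Every satisfying assignment extends to exactly one solution, and no other assignment extends to a solution.*

**Proof.** Assume that the circuit consists of AND and NOT gates. For each input and each AND gate, introduce variables $w,\bar w$ with $w+\bar w=1$. A NOT gate exchanges their roles. For a gate $w=u\wedge v$, introduce three more variables and the equations
$$g_{00}+g_{01}+g_{10}+w=1,\qquad g_{10}+w+\bar u=1,\qquad g_{01}+w+\bar v=1.$$
For given $u$ and $v$, they have exactly one binary solution, and it has $w=uv$. Finally, set the output variable equal to one. □

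Let an integer $r\ge2$ be given in unary, and put $R:=2^{r-1}$. We will represent $Z$ modulo $2^r$. The first task is to replace the $m$ equations by one divisibility condition.

Let $p_j:=j+2nj^2$ for $j=1,\dots,n$. The sum $p_j+p_k$ determines $j+k$ by its residue modulo $2n$. It then determines $j^2+k^2$, and hence $\{j,k\}$. Therefore, the differences $p_j-p_k$ with $j\ne k$ are non-zero and pairwise distinct. Put $P:=p_n$ and $W:=2P+1$, and define
$$g(Y):=1+\sum_{i=1}^m\sum_{k\in S_i}Y^{iW-p_k}+\sum_{\ell=m+1}^{m+r}Y^{\ell W},\qquad h(Y):=\sum_{i=1}^mY^{iW}.$$
The polynomial $g$ is monic, and its coefficients are $0$ or $1$. Let $\Lambda:=\{0,m+1,\dots,m+r\}$. For any $t_1,\dots,t_n$, we have
$$g(Y)\sum_{j=1}^nt_jY^{p_j}=\sum_{\ell\in\Lambda}\sum_{j=1}^nt_jY^{\ell W+p_j}+\sum_{i=1}^m\sum_{k\in S_i}\sum_{j\ne k}t_jY^{iW+p_j-p_k}+\sum_{i=1}^m\Big(\sum_{k\in S_i}t_k\Big)Y^{iW}.\tag{2.1}$$
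The exponents displayed on the right are all distinct. This follows from the choice of the $p_j$ and from the disjointness of the intervals $[\ell W-P,\ell W+P]$.

Let $E$ be the set of exponents in the first two of the three sums. For $e\in E$, let $j(e)$ be the index such that $Y^e$ has coefficient $t_{j(e)}$. Every index $j$ occurs as $j(e)$ at least $r$ times.

We call a polynomial $u(Y)=\sum_{e\in E}u_eY^e$ *admissible* if all $u_e$ lie in $\{0,\dots,R\}$. Put
$$M:=2^{P+2}R,\qquad \beta:=g(M),\qquad\gamma:=R\,h(M).$$
Note that $M$ is a power of two and that $\beta$ is odd.

**Lemma 2.2.** *Let $u$ be admissible. Then $\beta$ divides $u(M)+\gamma$ if and only if there is a vector $t\in\{0,\dots,R\}^n$ such that $\sum_{k\in S_i}t_k=R$ for all $i$, and $u_e=t_{j(e)}$ for all $e\in E$.*

**Proof.** If such a vector exists, then (2.1) shows that $g$ divides $u+Rh$ in $\mathbb Z[Y]$. Substituting $Y=M$ gives the claim.

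Conversely, suppose that $\beta$ divides $u(M)+\gamma$. Write $u+Rh=g\tau+\rho$ with $\tau,\rho\in\mathbb Z[Y]$ and $\deg\rho<\deg g$. Since $\deg(u+Rh)\le\deg g+P$, we have $\deg\tau\le P$, and long division takes at most $P+1$ steps. The coefficients of $u+Rh$ lie between $0$ and $R$. Each step at most doubles the largest absolute value of a coefficient. Hence, the coefficients of $\rho$ have absolute value at most $2^{P+1}R\le M-1$.

It follows that $|\rho(M)|<M^{\deg g}\le\beta$. As $\beta$ divides $\rho(M)$, we get $\rho(M)=0$. This forces $\rho=0$, because otherwise its lowest non-zero coefficient would be divisible by $M$.

Thus, $u+Rh=g\tau$. All terms of $g-1$ and of $h$ have degree greater than $P$, and $E\cap[0,P]=\{p_1,\dots,p_n\}$. Comparing terms of degree at most $P$ gives $\tau=\sum_jt_jY^{p_j}$ with $t_j:=u_{p_j}$. Comparing the remaining terms with (2.1) gives the required equations. □

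### 2.2. From binomial coefficients to a trinomial

Congruences between polynomials are understood coefficientwise.

**Observation 2.3.** *If $Q$ is a power of two, then $(1-\zeta)^{RQ}\equiv(1-\zeta^Q)^R\pmod{2^r}$.*

**Proof.** We have $(1-\zeta)^Q\equiv1-\zeta^Q\pmod 2$. If two integer polynomials agree modulo $2^i$ with $i\ge1$, their squares agree modulo $2^{i+1}$. Now square $r-1$ times. □

Let $\nu:=R\sum_{e\in E}M^e$.

**Lemma 2.4.** *We have*
$$\sum_{\substack{0\le i\le\nu\\ i\equiv-\gamma\ (\mathrm{mod}\ \beta)}}(-1)^i\binom{\nu}{i}\equiv Z\pmod{2^r}.\tag{2.2}$$

**Proof.** Apply Observation 2.3 with $Q=M^e$ for every $e\in E$. Modulo $2^r$, this gives
$$(1-\zeta)^\nu\equiv\prod_{e\in E}\big(1-\zeta^{M^e}\big)^R=\sum_{u\text{ admissible}}\zeta^{u(M)}\prod_{e\in E}(-1)^{u_e}\binom R{u_e}.$$
On both sides, add up the coefficients whose exponents are congruent to $-\gamma$ modulo $\beta$. By Lemma 2.2, the left side of (2.2) is congruent to
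$$\sum_t\prod_{e\in E}(-1)^{t_{j(e)}}\binom R{t_{j(e)}},$$
where $t$ ranges over the vectors in $\{0,\dots,R\}^n$ with $\sum_{k\in S_i}t_k=R$ for all $i$.

Suppose that $0<t_j<R$ for some $j$. Then $\binom R{t_j}$ is even, since $R$ is a power of two. This factor occurs at least $r$ times, so the product vanishes modulo $2^r$. The remaining vectors are $t=R\xi$, where $\xi$ solves the set partitioning system. Since $R$ is even, each of them contributes exactly $1$. □

The sum (2.2) runs along a row of Pascal's triangle. We next show that, modulo $2^r$, it equals the sum of all entries on a suitable slanted line. Such a sum is a coefficient of the reciprocal of a trinomial.

Let $i_0:=\beta(\nu+\gamma)-\gamma$. Then $i_0\equiv-\gamma\pmod\beta$ and $i_0\ge\max\{\nu,\beta\}$. Let $Q$ be the least power of two greater than $i_0$, and put
$$\alpha:=RQ,\qquad j_0:=\alpha-\nu-1,\qquad N:=\alpha i_0+\beta j_0.$$
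We have $0\le j_0<\alpha$, $\beta<\alpha$, and $N\ge\alpha\ge r$. Define $F(k)$ by
$$\frac1{1-\zeta^\alpha-\zeta^\beta}=\sum_{k\ge0}F(k)\zeta^k.$$
Thus, $F(k)$ counts the ways of writing $k$ as an ordered sum of parts $\alpha$ and $\beta$. In particular, $0\le F(k)\le2^k$.

**Lemma 2.5.** *We have $F(N)\equiv Z\pmod{2^r}$. The binary representations of $\alpha$, $\beta$ and $N$ can be computed in time polynomial in $n$, $m$ and $r$.*

**Proof.** The number $F(N)$ is the sum of $\binom{i+j}i$ over all non-negative integer solutions of $\alpha i+\beta j=N$. Since $\alpha$ is a power of two and $\beta$ is odd, these solutions are
$$i=i_0-\beta s,\qquad j=j_0+\alpha s\qquad(0\le s\le i_0/\beta).$$
For such a pair, $\binom{i+j}i$ is the coefficient of $\zeta^i$ in
$$(1-\zeta)^{-j-1}=(1-\zeta)^\nu\big((1-\zeta)^\alpha\big)^{-s-1}.$$
By Observation 2.3, $(1-\zeta)^\alpha=1$ in the ring $(\mathbb Z/2^r\mathbb Z)[\zeta]/(\zeta^Q)$. As $i<Q$, we obtain
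$$\binom{i+j}i\equiv(-1)^i\binom\nu i\pmod{2^r}.$$
The index $i$ runs through all integers in $[0,i_0]$ that are congruent to $-\gamma$ modulo $\beta$. Because $i_0\ge\nu$, the first claim follows from Lemma 2.4.

For the second claim, note that $P=O(n^3)$ and $\log_2M=P+r+1$. All polynomials evaluated at $M$ have degree $O((m+r)P)$. The numbers $\beta,\gamma,\nu$, and hence $\alpha$ and $N$, therefore have polynomial length and can be computed directly from their definitions. □

### 2.3. The integer program

It remains to read one bit of $F(N)$ by means of linear inequalities. By *bit $i$* of a non-negative integer we mean the coefficient of $2^i$ in its binary representation.

**Lemma 2.6.** *Let $a,c,r,D$ be positive integers with $2^a(1-2^{-r-2})\le D\le2^a$. Suppose that $2^{c+r}/D=J+\eta$, where $J$ is an integer and $0<\eta\le1/4$. Then there is an integer $x$ with $0\le Dx-2^c\le2^{a-1}$ if and only if bit $r-1$ of $J$ is one.*

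**Proof.** Let $J':=J\bmod2^r$. The fractional part of $2^c/D$ is $(J'+\eta)/2^r$, which is positive. So the least non-negative value of $Dx-2^c$ is
$$D\big(1-(J'+\eta)/2^r\big).$$
If $J'\ge2^{r-1}$, this is less than $D/2\le2^{a-1}$. Otherwise, $J'+\eta\le2^{r-1}-3/4$, and the value is at least
$$2^{a-1}\big(1-\tfrac14 2^{-r}\big)\big(1+\tfrac32 2^{-r}\big)>2^{a-1}.\qquad\square$$

**Theorem 2.7.** *Deciding whether system (1.1) has an integer solution is PP-hard when $a,b,c$ are given in binary. In particular, integer feasibility with 1-bit precision is PP-hard for three variables and six inequalities.*

**Proof.** Consider a circuit with $s\ge1$ inputs and $Z_0$ satisfying assignments, and a threshold $1\le\theta\le2^s$. We have to decide whether $Z_0\ge\theta$. Add one more input. If it is $0$, the new circuit behaves like the old one. If it is $1$, the new circuit accepts the first $2^s-\theta$ strings in lexicographic order. The new circuit has $Z=Z_0+2^s-\theta<2^{s+1}$ satisfying assignments. Hence, $Z_0\ge\theta$ if and only if bit $s$ of $Z$ is one.

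Apply Observation 2.1 and Lemma 2.5 with $r:=s+1$, and put
$$a:=(N+4)\alpha,\qquad b:=(N+4)(\alpha-\beta),\qquad c:=(N+4)(N+\alpha)-r.$$
These three numbers can be computed in polynomial time.

For the analysis, let $X:=2^{N+4}$ and $D:=2^a-2^b-1=X^\alpha-X^{\alpha-\beta}-1$. Since $N\ge r$, we have
$$2^a\ge D\ge2^a(1-2/X)\ge2^a(1-2^{-r-2}).$$
Moreover,
$$\frac{2^{c+r}}D=\frac{X^N}{1-X^{-\alpha}-X^{-\beta}}=\sum_{k\ge0}F(k)X^{N-k}=J+\eta,$$
where $J$ collects the terms with $k\le N$. As $2^r$ divides $X$, the integer $J$ satisfies $J\equiv F(N)\equiv Z\pmod{2^r}$. The tail $\eta$ is positive, since $F(k)>0$ for all multiples $k$ of $\beta$. Furthermore,
$$\eta\le2^N\sum_{i\ge1}(2/X)^i\le2^{N+2}/X=1/4.$$

The integer solutions of the two equations in (1.1) are given by $x\in\mathbb Z$, $y=x$, and $z-x=Dx-2^c$. By Lemma 2.6, the system has an integer solution if and only if bit $s$ of $Z$ is one. □

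The theorem remains true if only $x$ is required to be integral, since $y$ and $z$ are then integral automatically. We also record what the proof says about arithmetic.

**Corollary 2.8.** *Given $a,b,k$ in binary, it is PP-hard to decide whether the $k$th digit after the binary point of $1/(2^a-2^b-1)$ is one. Given $\alpha,\beta,N$ in binary and $r$ in unary, it is #P-hard to compute the coefficient of $\zeta^N$ in $1/(1-\zeta^\alpha-\zeta^\beta)$ modulo $2^r$.*

**Proof.** In the preceding proof, digit $c+1$ of $1/D$ is $\lfloor(J+\eta)/2^{r-1}\rfloor\bmod2$, which is bit $s$ of $Z$. For the second claim, use Observation 2.1 and Lemma 2.5 with $r=n+1$. □

## 3. Two variables

We now show that three variables are needed for hardness at 1-bit precision. The problem is
$$\min\{c_1x+c_2y:\ a_{i1}x+a_{i2}y\le b_i\ (i=1,\dots,m),\ x,y\in\mathbb Z\},\tag{3.1}$$
where all data have 1-bit precision. An optimal solution may have exponentially many bits, so we need a compact way to write it. Call an integer *short* if it is given as a sum of $O(1)$ numbers with 1-bit precision. We will represent coordinates as quotients of short integers.

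A bounded number of additions and multiplications of short integers yields a short integer. Signs can be computed by the following observation, which we use again in Section 5. To *truncate* a number to $[-G,G]$ means to replace it by the nearest point of this interval.

**Observation 3.1.** *Let $G$ be a positive integer, and let $\mu_1,\dots,\mu_k$ be integers with $\sum_j|\mu_j|<2^G$. For integer exponents $e_j$, the sign of $\sum_j\mu_j2^{e_j}$ is determined by the $\mu_j$ and the differences $e_i-e_j$ truncated to $[-G,G]$. In particular, it does not change if every gap larger than $G$ between consecutive exponents is shrunk to $G$.*

**Proof.** Sort the exponents, and split them into groups at every gap of size at least $G$. Suppose that a group with least exponent $e$ has a non-zero sum. This sum has absolute value at least $2^e$, while all lower groups together contribute less than $2^G2^{e-G}$ in absolute value. Hence, the highest group with a non-zero sum decides the sign. The truncated differences determine the groups, their order, and all differences within a group. □

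By Corollary 2.8, division by a sum of three signed powers of two can be hard. Division by a sum of two is easy.

**Lemma 3.2.** *Let $p$ be short, and let $q\ne0$ be a sum of two numbers with 1-bit precision. Then $\lfloor p/q\rfloor$ and $\lceil p/q\rceil$ can be computed in polynomial time as quotients of short integers.*

**Proof.** We may assume that $q>0$. Write $q=2^u(2^v-\sigma)$ with $v\ge1$ and $\sigma=\pm1$. A power $2^k$ with $k<u$ is smaller than $q$. If $k=u+\ell v+w$ with $\ell\ge0$ and $0\le w<v$, then $2^k\equiv\sigma^\ell2^{u+w}\pmod q$, and $2^{u+w}\le q$. Reduce each term of $p$ in this way. After adding or subtracting $q$ a bounded number of times, we obtain $\rho=p\bmod q$ as a short integer. Then $\lfloor p/q\rfloor=(p-\rho)/q$ and $\lceil p/q\rceil=-\lfloor-p/q\rfloor$. □

We prepare (3.1) in three steps. First, a feasible integer program in $d$ variables has a solution with entries of absolute value at most $(d+1)\Delta$, where $\Delta\ge1$ bounds the absolute values of the subdeterminants of $(\mathbf A\ \mathbf b)$. If the optimum is finite, it has such an optimal solution [17, Theorem 17.1]. Accordingly, we add the constraints $|x|,|y|\le2^{3T+5}$, and we return to unboundedness below.

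Second, we check and discard inequalities with zero left side. We divide every other inequality by the smallest absolute value of a non-zero coefficient, and round its right side down. This preserves the integer solutions and the 1-bit precision. Every inequality now has a coefficient $\pm1$.

Third, we change the signs of the variables so that $c_1,c_2\le0$.

**Lemma 3.3.** *If the prepared program is feasible, it has an optimal solution that lies on a constraint line, or has $\ell_\infty$-distance less than $2$ from the intersection of two non-parallel constraint lines.*

**Proof.** Choose an optimal solution $(x,y)$ with $x+y$ maximum. Then $(x+1,y)$ violates some constraint $i$, and $(x,y+1)$ violates some constraint $k$. The slacks of these constraints at $(x,y)$ are integers in $[0,a_{i1})$ and $[0,a_{k2})$, respectively. If $a_{i1}=1$ or $a_{k2}=1$, one of the slacks is zero.

Otherwise, $a_{i1},a_{k2}\ge2$ and $|a_{i2}|=|a_{k1}|=1$. The two lines then meet in a single point $(x+\delta_1,y+\delta_2)$. The bounds on the slacks give $|\delta_1|<1+|\delta_2|/2$ and $|\delta_2|<1+|\delta_1|/2$. Hence, $|\delta_1|,|\delta_2|<2$. □

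**Theorem 3.4.** *Integer programs in two variables can be solved in polynomial time when all data have 1-bit precision. The algorithm reports infeasibility or unboundedness, or it returns an optimal solution whose coordinates are quotients of short integers.*

**Proof.** Consider a constraint line $i$ of the prepared program. By symmetry, assume that $a_{i2}=\pm1$. The integer points of the line are $(x,a_{i2}(b_i-a_{i1}x))$ with $x\in\mathbb Z$. On this line, every constraint takes the form $qx\le p$, where $p$ and $q$ are sums of two numbers with 1-bit precision. By Lemma 3.2, we can compute the interval of feasible integers $x$. If it is non-empty, we keep its two endpoints as candidates.

Next, consider two non-parallel constraint lines $i$ and $k$. The coordinates $\bar x,\bar y$ of their intersection have short numerators and the denominator $a_{i1}a_{k2}-a_{i2}a_{k1}$. Lemma 3.2 applies again. We keep the 16 candidates $(\lfloor\bar x\rfloor,\lfloor\bar y\rfloor)+\{-1,0,1,2\}^2$.

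There are $O(m^2)$ candidates. We test their feasibility and compare their objective values by clearing denominators and using Observation 3.1. By Lemma 3.3, this solves the prepared program.

Finally, a feasible program (3.1) is unbounded if and only if the inequalities $a_{i1}x+a_{i2}y\le0$ for $i=1,\dots,m$, together with $c_1x+c_2y\le-1$, have an integer solution. This is another feasibility problem of the same kind. □

One more bit of precision leads to a question about digits for which we know no polynomial-time algorithm.

**Observation 3.5.** *Deciding whether bit $r-1$ of $3^k$ is one, for positive integers $k$ and $r$ given in binary, reduces to integer feasibility in two variables with 2-bit precision.*

**Proof.** Let $a:=2k+r+5$ and $c:=a(k+1)-r$, and consider the system
$$2^ax-y=2^c,\qquad0\le y-3x\le2^{a-1}.$$
Here, $y-3x=Dx-2^c$ with $D:=2^a-3\ge2^a(1-2^{-r-2})$. We have
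$$\frac{2^{c+r}}D=\sum_{i=0}^k3^i2^{a(k-i)}+\frac{3^{k+1}}D.$$
The sum is congruent to $3^k$ modulo $2^r$, and the last term lies in $(0,1/4]$. The claim follows from Lemma 2.6. □

## 4. Arbitrarily many variables

Under the standard encoding, integer feasibility is in NP. In this section, we show that it is PSPACE-hard with 1-bit precision. We reduce from the quantified subset sum problem:

> Given non-negative integers $s_0,\dots,s_n$ in binary and quantifiers $\mathsf Q_1,\dots,\mathsf Q_n$ ranging over $\{0,1\}$, is the sentence $\mathsf Q_1\xi_1\cdots\mathsf Q_n\xi_n:\sum_{j=1}^ns_j\xi_j=s_0$ true?

This problem is PSPACE-hard. Indeed, apply Observation 2.1 to the quantifier-free part of a quantified Boolean formula, and put existential quantifiers for the new variables innermost. Then combine the equations into one by using them as digits in base $n+1$.

Packing truth tables into long integers is a familiar technique; see, e.g., [3]. The difficulty here is that we can neither multiply two variables nor operate on them bitwise. We adapt an idea of Fearnley and Jurdziński [6] for counter automata. One counts how often a choice has been made, and checks only afterwards that it was made consistently.

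Define polynomials $A_i$ in $X_1,\dots,X_i$ and integers $\delta_i$ for $i=n,\dots,0$. Let $\delta_n:=1$, and let $A_n$ be the sum of $\prod_jX_j^{\xi_j}$ over all binary solutions of $\sum_js_j\xi_j=s_0$. Let $A_i^0$ and $A_i^1$ be the coefficients of $X_i^0$ and $X_i^{\delta_i}$ in $A_i$. Put
$$(A_{i-1},\delta_{i-1}):=\begin{cases}(A_i^0+A_i^1,\ \delta_i)&\text{if }\mathsf Q_i=\exists,\\(A_i^0A_i^1,\ 2\delta_i)&\text{if }\mathsf Q_i=\forall.\end{cases}$$
By induction, $A_i$ has degree at most $\delta_i\le2^n$ in each variable. Its coefficients are non-negative integers with sum at most $2^{n\delta_i}$.

**Observation 4.1.** *The sentence is true if and only if $A_0\ge1$.*

**Proof.** We claim that, for $\xi\in\{0,1\}^i$, the coefficient of $\prod_{j\le i}X_j^{\delta_i\xi_j}$ in $A_i$ is positive exactly when the sentence with its first $i$ variables fixed to $\xi$ is true. This holds for $i=n$. An existential step adds the two relevant coefficients. A universal step multiplies them, because the exponents $0$ and $2\delta_i$ can arise only as $0+0$ and $\delta_i+\delta_i$. The claim follows by downward induction. □

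We now substitute numbers for the indeterminates. Let
$$\lambda:=n2^{n+1}+1,\qquad X_0:=2,\qquad H_i:=X_{i-1}^\lambda,\qquad X_i:=H_i^\lambda\qquad(i=1,\dots,n).$$
The $H_i$ and $X_i$ are powers of two whose exponents have polynomial length. Regard $A_i$ as a polynomial in $X_i$, and let $C$ be the value of any of its coefficients. Then
$$0\le C\le2^{n2^n}X_{i-1}^{n2^n}\le X_{i-1}^{\lambda-1}.\tag{4.1}$$

An *$i$-multiplier* is a linear system with 1-bit precision that has a distinguished input variable and a distinguished output variable, and has the following property. For every integer $0\le v<X_i$, there is an integer solution with input $v$, and every such solution has output $A_iv$.

**Lemma 4.2.** *A $0$-multiplier with $O(n)$ variables and constraints can be constructed in polynomial time.*

**Proof.** We keep one variable $o$ fixed to $1$. Division with remainder by a power of two $B$ is expressed by the constraints $p=Bq+\rho$, $\rho\ge0$, and $\rho+o\le B$. Two such divisions extract any prescribed digit of $p$ in base $B$.

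We first build an $n$-multiplier. Let $Y:=X_n^\lambda$, and compute $v\prod_j(1+X_jY^{s_j})$ one factor at a time. Each factor needs a copy of the current variable and one further equation. Viewed as a polynomial in $Y$, the result has coefficients smaller than $X_n^{2n+1}\le Y$. Its digit number $s_0$ in base $Y$ is therefore $A_nv$.

Next, we build an $(i-1)$-multiplier from a *single* $i$-multiplier and $O(1)$ further variables and constraints. Suppose that the $i$-multiplier has an input $u$ with $0\le u<H_i^2$. By (4.1), $Cu<H_i^3\le X_i$ for every coefficient $C$. Hence, digits $0$ and $\delta_i$ of its output in base $X_i$ are
$$y_0=A_i^0u\qquad\text{and}\qquad y_1=A_i^1u.$$
We introduce variables for these two digits. Let $0\le v<X_{i-1}$ be the new input. If $\mathsf Q_i=\exists$, we impose $u=v$ and output $y_0+y_1$.

If $\mathsf Q_i=\forall$, we feed part of the output back into the input. We introduce a variable $w$, impose
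$$u=v+H_iw,\qquad w=y_0\bmod H_i,$$
and output $\lfloor y_1/H_i\rfloor$. Every solution has $0\le w<H_i$, and thus $0\le u<H_i^2$. Therefore,
$$y_0=A_i^0v+H_iA_i^0w,\qquad y_1=A_i^1v+H_iA_i^1w.$$
By (4.1), both $A_i^0v$ and $A_i^1v$ are smaller than $H_i$. The condition on $w$ is therefore equivalent to $w=A_i^0v$. In particular, it can be satisfied. The output is $A_i^1w=A_{i-1}v$, as required. □

**Theorem 4.3.** *If the number of variables is part of the input, integer feasibility with 1-bit precision is PSPACE-hard. It belongs to EXP.*

**Proof.** Set the input of the $0$-multiplier to $1$, and require its output to be at least $1$. By Observation 4.1, the system is feasible exactly when the sentence is true.

For the upper bound, write out all coefficients in binary, which takes exponential time. Then apply Kannan's algorithm [9]. For $d$ variables, its running time is $d^{O(d)}$ times a polynomial in the length of the standard encoding. □

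## 5. Solutions of limited precision and $\varepsilon$-perturbations

The reduction of Section 2 relies on solutions with a very large number of significant bits. We now show that Lenstra's theorem does hold if the solution, like the data, has limited precision. In this section, $L$ may be part of the input.

**Theorem 5.1.** *Let $d$ be fixed. Given $K\ge1$ and $m$ inequalities in $d$ variables with $L$-bit precision, one can find a solution whose entries have $K$-bit precision, or decide that none exists, in time polynomial in $m$, $L$, $K$ and $\log T$.*

**Proof.** Write the unknowns as $x_j=\mu_j2^{t_j}$ with $|\mu_j|<2^K$ and $t_j\ge0$. Put $\mu_0:=1$ and $t_0:=0$. After moving the right side to the left, inequality $i$ reads
$$\sum_{j=0}^d\omega_{ij}\mu_j2^{s_{ij}+t_j}\le0,\tag{5.1}$$
where the integers $|\omega_{ij}|<2^L$ and $s_{ij}\ge0$ are given.

Let $G:=K+L+d$. Call two exponent vectors $t$ *equivalent* if they give the same values to all differences $(s_{ij}+t_j)-(s_{ik}+t_k)$ after truncation to $[-G,G]$. By Observation 3.1, equivalent vectors admit the same feasible mantissas $\mu$.

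Let $\Theta$ be the set of all integers $s_{ik}-s_{ij}+g$ with $|g|\le G$. This set has polynomial size, contains $0$, and satisfies $\Theta=-\Theta$. Each equivalence class is the set of integer points of a polyhedron in $\mathbb R^d_{\ge0}$ defined by constraints $t_j-t_k\ge\theta$ with $\theta\in\Theta$. This polyhedron has a vertex. At a vertex, $d$ linearly independent tight constraints form a spanning tree on $\{0,\dots,d\}$. Hence, every coordinate of the vertex is a sum of at most $d$ elements of $\Theta$. In particular, the vertex is integral and belongs to the class.

It therefore suffices to try the at most $|\Theta|^{d^2}$ non-negative vectors $t$ with coordinates of this form. For each of them, and in each row of (5.1), shrink the gaps between exponents as in Observation 3.1, and divide by the smallest power of two. The result is an equivalent system in $\mu_1,\dots,\mu_d$ whose coefficients have at most $L+dG$ bits. We add the bounds $|\mu_j|\le2^K-1$ and apply Lenstra's algorithm. □

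Following [15], an *$\varepsilon$-perturbation* of a matrix changes each entry by at most $\varepsilon$ times its absolute value. The perturbations chosen below are the usual ones from componentwise backward error analysis [14].

**Corollary 5.2.** *Let $d$ be fixed, and let $0<\varepsilon\le1/2$. Given a system $\mathbf{Ax}\le\mathbf b$ in $d$ variables with $L$-bit precision, one can do one of the following in time polynomial in the input size and $\log(1/\varepsilon)$:*

*(a) report correctly that the system has no integer solution;*

*(b) return an $\varepsilon$-perturbation $\mathbf A'$ of $\mathbf A$ and an integer solution of $\mathbf A'\mathbf x\le\mathbf b$ with $O(\log(1/\varepsilon))$-bit precision.*

**Proof.** Let $K:=\lceil\log_2(1/\varepsilon)\rceil$. For $\sigma\in\{-1,1\}^d$, let $\mathbf A^\sigma$ have entries $a_{ij}-2^{-K}\sigma_j|a_{ij}|$. This is an $\varepsilon$-perturbation of $\mathbf A$. After multiplication by $2^K$, the system $\mathbf A^\sigma\mathbf x\le\mathbf b$ has $(L+K+1)$-bit precision. We use Theorem 5.1 to search each of these $2^d$ systems for a solution with $(K+1)$-bit precision. If we find one, we have outcome (b).

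It remains to show that the search succeeds whenever $\mathbf{Ax}\le\mathbf b$ has an integer solution $\mathbf x$. Obtain $\mathbf x'$ by keeping the sign and the leading $K+1$ bits of each entry of $\mathbf x$. Then $|x_j-x_j'|\le2^{-K}|x_j'|$. Choose $\sigma$ with $\sigma_jx_j'=|x_j'|$ for all $j$. With absolute values taken entrywise,
$$\mathbf A^\sigma\mathbf x'=\mathbf A\mathbf x'-2^{-K}|\mathbf A|\,|\mathbf x'|\le\mathbf A\mathbf x\le\mathbf b.\qquad\square$$

## 6. Concluding remarks

The $L$-bit precision model shortens mantissas and lengthens the range of exponents. The algorithms of [15] profit from the first effect. For integer programming in fixed dimension, the second effect prevails. With 1-bit precision, the change occurs between two and three variables, where determinants with three terms first appear. The hard instances use very large exponents, so the lower bounds concern the model and say nothing about a fixed hardware format. Corollary 5.2 shows that the other concept of [15], a small relative perturbation of the data, removes the obstacle as far as feasibility is concerned.

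Three questions remain open. The first is the complexity of two-variable programs with precision $L\ge2$, which is at least that of computing a prescribed bit of $3^k$. The second is the exact complexity in fixed dimension $d\ge3$, where we have PP-hardness and membership in EXP. The third is whether Corollary 5.2 extends to an $\varepsilon$-optimization scheme, one that returns an exactly optimal solution of a program in which all data may be perturbed.
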